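\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\OWA}{\mathrm{OWA}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The approximation threshold of\\ Ordered Weighted Average Combinatorial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
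\maketitle

\begin{abstract}
An Ordered Weighted Average aggregates $p$ cost functions by weighting their sorted values. It is convex only for non-increasing weights, and for other weights the difficulty of minimizing it is known only in isolated cases. In this paper the best approximation ratio attainable in quasi-polynomial time is characterized by an explicit index of the weight vector, assuming that satisfiability has no circuits of subexponential size. For shortest paths and spanning trees the index gives the ratio for every vector of non-negative weights, up to logarithmic factors. For non-decreasing weights it gives the ratio up to a factor $1+\eps$, also for perfect matchings. An optimal algorithm in that case solves the single-objective problem for random orderings of the weights. The lower bounds also apply to the relaxation gap of any formulation that can be built and solved in quasi-polynomial time. They follow from a reduction whose instances either have a solution with very few non-zero costs, or have only solutions that are costly under almost all cost functions.
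\end{abstract}

%=====================================================================
\section{Introduction}

When a combinatorial object is evaluated by several comparable cost functions, a single solution is usually chosen by aggregating them. The Ordered Weighted Average (OWA) of \citet{Yager1988} sorts the $p$ costs from largest to smallest and gives the $j$-th one a weight $\omega_j\ge 0$. Non-increasing weights express aversion to risk or to inequality, and make the objective convex. Optimistic criteria, quantiles, trimmed means and criteria that stress both extremes are not convex.

\citet{Galand2012} studied exact methods for spanning trees with an OWA objective. \citet{Fernandez2013} gave a catalogue of integer programming formulations for arbitrary non-negative weights and tested them on shortest paths and perfect matchings. They observed that no way was known of exploiting the Blossom algorithm for this objective, and they named tighter linear programming bounds as the next goal. \citet{Kasperski2015} proposed to characterize the complexity of the problem according to the distribution of the weights. Behind all three points lies one question: for a given weight vector, how closely can the optimal value be computed?

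Most of what is known concerns convex objectives. For non-increasing weights of sum one, ratio $p\,\omega_1$ is attainable whenever the single-objective problem is tractable \citep{Kasperski2015}; see \citet{Chassein2020} and \citet{Baak2023} for improvements. On paths, the maximum and the $\ell_q$ norms admit polylogarithmic ratios in quasi-polynomial time \citep{Li2024,Carlson2026}. Among non-convex criteria, the Hurwicz criterion and the $j$-th largest cost for fixed $j$ reduce to the maximum \citep{Chassein2020,Kasperski2015}. The median and certain non-decreasing vectors admit no finite ratio \citep{Kasperski2015}. These last results use weight vectors that begin with zeros, for which it is hard to decide whether the optimum is zero. They do not determine the best ratio even for the vector $(1,\dots,1,3,\dots,3)$.

In this work we answer the question for all weight vectors. Let $A(k)$ be the mean of the first $k$ weights. The answer is the index
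\[
D_c(\omega)=\max\Big\{\frac{A(\ell)}{A(k)}:\ k\le \ell,\ \ k(p-\ell)\ge cp\Big\},
\]
where $c$ is polylogarithmic in $p$ and measures the time allowed. We show that $p^{O(c)}$ convex problems approximate any OWA problem within $8D_c(\omega)$. For non-decreasing weights, $p^{O(c)}/\eps$ linear problems give ratio $(1+\eps)D_c(\omega)$. Our main result is that these simple schemes are essentially optimal. No quasi-polynomial algorithm beats $D_c(\omega)/\ln p$ for any weight vector, or $(1-\eps)D_c(\omega)$ for any non-decreasing one. For weights generated by a continuous quantifier we also find the exact threshold over polytopes, which is attained by passing to the concave envelope of the quantifier.

The lower bounds are related to the hardness of Red-Blue Set Cover and Minimum Monotone Satisfying Assignment \citep{Dinur2004,Chlamtac2023}, where one minimizes the number of non-zero costs. Here the sizes of the costs must also be controlled, up to a factor $1-\eps$ and at prescribed positions of the ordering. Our reduction borrows three ideas. Assignments are encoded by low-degree extensions \citep{Babai1991}. They are decoded from their values on a small random grid, as in the list decoding of tensor codes \citep{Gopalan2011,Hemenway2017}. The gap is then enlarged by random hashing, in the spirit of the use of dispersers by \citet{Umans1999}. On the algorithmic side, guessing a few extreme cost functions appears in \citet{Kasperski2015} and \citet{Chassein2020}, and guessing thresholds for ordered norms in \citet{Chakrabarty2019}. Our rounding step adapts \citet{Chekuri2010} and \citet{Li2024}.

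The remaining sections are organized in the following way. Section~\ref{sec:def} defines the problem and the index and states the main results. Section~\ref{sec:upper} presents the linear and convex approximate formulations. Section~\ref{sec:gap} constructs the hard instances. Section~\ref{sec:objects} applies both to paths, trees and matchings and completes the proofs. Section~\ref{sec:concl} closes with the questions that remain open.

%=====================================================================
\section{The Ordered Weighted Average problem and its non-convexity index}\label{sec:def}

We write $[k]=\{1,\dots,k\}$ and $P=[p]$, with $p\ge2$. An instance consists of a feasible set $Q\subseteq\mathbb{R}^n_+$, a cost matrix $C\in\mathbb{Z}_+^{p\times n}$ with rows $C^i$, and a weight vector $\omega\in\mathbb{Q}^p_+$. Rational costs can be scaled to integers. The encoding length of the instance is denoted by $N$. For $y\in\mathbb{R}^p_+$ let $y_{(1)}\ge\dots\ge y_{(p)}$ be its sorted components, let $y_{(p+1)}=0$, and put $\OWA_\omega(y)=\sum_{j}\omega_jy_{(j)}$. The OWA Problem (OWAP) is
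\[
\OPT=\min\{\OWA_\omega(Cx):x\in Q\}.
\]
Let $W(k)=\omega_1+\dots+\omega_k$, $W(0)=0$ and $A(k)=W(k)/k$. Then
\begin{equation}\label{eq:layer}
\OWA_\omega(y)=\sum_{k\in P}\big(y_{(k)}-y_{(k+1)}\big)W(k)=\int_0^\infty W\big(|\{i:y_i>t\}|\big)\,dt .
\end{equation}

\subsection{The non-convexity index}

Let $c$ be a positive integer. A pair $(k,\ell)$ with $1\le k\le\ell\le p$ is \emph{$c$-admissible} if $k(p-\ell)\ge cp$. The \emph{non-convexity index} $D_c(\omega)$ is the smallest $D\ge1$ such that $A(\ell)\le D\,A(k)$ for all $c$-admissible pairs, and is infinite if there is no such $D$. It does not increase with $c$.

The quotient $A(\ell)/A(k)$ is the factor by which the objective changes when a cost shared evenly by $k$ cost functions is spread over $\ell$ of them. Admissibility says that $p-\ell$ randomly chosen cost functions contain, on average, at least $c$ of those $k$. It is then unlikely that a random guess avoids them all.

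\begin{example}\label{ex:index}
The following values come directly from the definition.
\begin{itemize}
\item Non-increasing weights have $D_c=1$, and so do the Hurwicz weights $(\alpha,0,\dots,0,1-\alpha)$.
\item The $j$-th largest cost has $D_c=\infty$ if $(j-1)(p-j)\ge cp$, and $D_c=1$ otherwise.
\item If $\omega_j=1$ for $j\le p/2$ and $\omega_j=3$ for $j>p/2$, then $D_c\to2$ as $c/p\to0$.
\item If $\omega_j=2j-1$ and $p\ge4c$ is even, then $A(k)=k$ and $D_c=p/(4c)$.
\end{itemize}
\end{example}

\subsection{Statement of the results}

For $I\subseteq P$ and $1\le g\le|I|$, let $T_{g,I}(y)$ be the sum of the $g$ largest values $y_i$, $i\in I$. \citet{Ogryczak2003} showed that
\begin{equation}\label{eq:ksum}
T_{g,I}(y)=\min_{\tau\ge0}\Big\{g\tau+\sum_{i\in I}(y_i-\tau)^+\Big\},
\end{equation}
with the minimum attained at the $g$-th largest of these values. We call a non-negative combination of such functions a \emph{convex ordered function}. By \eqref{eq:ksum}, minimizing it over a polytope is a linear program.

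\begin{theorem}\label{thm:upper}
Let $D=D_c(\omega)<\infty$ and $0<\eps\le1$. With probability at least $2/3$ one can find a solution to the OWAP within the following factors of the optimum.
\begin{itemize}
\item[(a)] $(1+\eps)D$, if $\omega$ is non-decreasing, by minimizing $p^{O(c)}/\eps$ non-negative linear functions over $Q$.
\item[(b)] $8\alpha D$, for any $\omega$, by minimizing $p^{O(c)}$ convex ordered functions over $Q$, each within a factor $\alpha$.
\item[(c)] $O(D\log p)$ for the bases of a matroid and $O(D\log n\log p)$ for the paths between two vertices of a graph, for any $\omega$, in time $N^{O(c+\log N)}$.
\end{itemize}
\end{theorem}

The lower bounds use the following hypothesis, a weak form of the non-uniform Exponential Time Hypothesis.
\begin{quote}
(H) There is $\delta_0>0$ such that, for all large $m$, no Boolean circuit of size $\exp(m^{\delta_0})$ decides the satisfiability of 3-CNF formulas with at most $m$ clauses.
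\end{quote}
They hold already for estimating the optimal value. We say that an algorithm has \emph{ratio $\rho<\infty$} on a set of instances if, on each of them, it returns a number in $[\OPT,\rho\,\OPT]$ with probability at least $2/3$. The four \emph{basic classes} of feasible sets are paths between two vertices, spanning trees, perfect matchings of bipartite graphs, and polytopes given by inequalities.

\begin{theorem}\label{thm:lower}
Assume (H). For all $0<\eps<1$ and $a\ge1$ there is $B$ such that the following holds for every basic class, every randomized algorithm with running time $\exp((\ln N)^a)$, and all large $p$. Let $c=\lceil(\ln p)^B\rceil$ and let $\omega\in\mathbb{Q}^p_+$ be any vector of encoding length at most $p^a$. If the algorithm has ratio $\rho$ on the instances of the class with weights $\omega$ and $N\le e^c$, then
\begin{itemize}
\item[(a)] $\rho\ge(1-\eps)D_c(\omega)$ if $\omega$ is non-decreasing;
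\item[(b)] $\rho\ge D_c(\omega)/\ln p$;
\item[(c)] $\rho\,A(k)\ge(1-\eps)A(\ell)$ for every $c$-admissible pair with $\ell\le(1-\eps)p$.
\end{itemize}
In particular, no finite ratio is possible when $D_c(\omega)=\infty$.
\end{theorem}

The bound holds for each weight vector separately. For instance, the threshold for the third vector of Example~\ref{ex:index} is exactly $2$.

%=====================================================================
\section{Approximate formulations for the OWAP and their properties}\label{sec:upper}

Exact formulations of the OWAP use binary variables to describe the permutation that sorts the costs. In this section the permutation is drawn at random instead, and only has to be roughly right. Throughout, $D=D_c(\omega)$ is finite, $x^*$ is an optimal solution, $y^*=Cx^*$, and $\sigma$ is a permutation with $y^*_{\sigma_1}\ge\dots\ge y^*_{\sigma_p}$. With $S_k=\{\sigma_1,\dots,\sigma_k\}$ we have
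\begin{equation}\label{eq:chain}
y^*=\sum_{k\in P}\big(y^*_{(k)}-y^*_{(k+1)}\big)\one_{S_k}.
\end{equation}

\subsection{Random permutations}

Let $\lambda_c(k)=\max\{k,\,p-\lceil cp/k\rceil\}$, which is non-decreasing in $k$. For $\ell>k$, the pair $(k,\ell)$ is $c$-admissible exactly when $\ell\le\lambda_c(k)$. Hence
\begin{equation}\label{eq:D}
k\,A(\ell)\le D\,W(k)\qquad\text{for } k\le\ell\le\lambda_c(k).
\end{equation}
A permutation $\pi$ of $P$ assigns position $\pi(i)$ to cost function $i$. We call it \emph{$c$-compatible} if $\pi(\sigma_k)\le\lambda_c(k)$ for all $k$. In that case $\pi(S_k)\subseteq[\lambda_c(k)]$.

\begin{lemma}\label{lem:perm}
A uniformly random permutation is $c$-compatible with probability at least $p^{-O(c)}$. Conditioned on this event, for each $k$ the probability $\psi_j=\Pr[j\in\pi(S_k)]$ is non-increasing in $j$.
\end{lemma}

\begin{proof}
Place $\sigma_1,\sigma_2,\dots$ in turn. Whatever allowed choices were made before step $k$, exactly $\lambda_c(k)-k+1\ge1$ of the $p-k+1$ free positions are allowed. The probability of compatibility is therefore $\prod_k(1-a_k)$, where
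\[
a_k=\frac{p-\lambda_c(k)}{p-k+1}\le\frac{2cp}{k(p-k+1)}\le2c\Big(\frac1k+\frac1{p-k+1}\Big).
\]
At most $16c$ indices have $a_k>1/2$, and their factors are at least $1/p$. The other factors are at least $e^{-2a_k}$, and $\sum_ka_k\le4c(1+\ln p)$. This proves the first claim.

All allowed placements of $S_k$ have the same number of compatible completions, so they are equally likely. If such a placement occupies position $j+1$ but not $j$, moving the occupant to $j$ gives an allowed placement that occupies $j$ but not $j+1$. This map is injective, so $\psi_{j+1}\le\psi_j$.
\end{proof}

\subsection{A linear formulation for non-decreasing weights}

For a permutation $\pi$ let $L_\pi(y)=\sum_{i\in P}\omega_{\pi(i)}y_i$.

\begin{proposition}\label{prop:linear}
Let $\omega$ be non-decreasing. Then $\OWA_\omega\le L_\pi$ for every $\pi$. If $\pi$ is uniform among the $c$-compatible permutations, then $\E L_\pi(y^*)\le D\,\OPT$.
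\end{proposition}

\begin{proof}
The first claim is the rearrangement inequality. Fix $k$. The numbers $\psi_j$ are non-increasing, sum to $k$ and vanish for $j>\lambda_c(k)$. Chebyshev's sum inequality and \eqref{eq:D} give
\[
\E L_\pi(\one_{S_k})=\sum_{j\le\lambda_c(k)}\psi_j\omega_j\le k\,A(\lambda_c(k))\le D\,W(k).
\]
Now apply \eqref{eq:chain} and \eqref{eq:layer}.
\end{proof}

By Lemma~\ref{lem:perm} and Markov's inequality, a uniformly random $\pi$ satisfies $L_\pi(y^*)\le(1+\eps)D\,\OPT$ with probability at least $\eps p^{-O(c)}$. For such $\pi$, a minimizer of $L_\pi(Cx)$ over $Q$ has OWA value at most $(1+\eps)D\,\OPT$. Drawing $p^{O(c)}/\eps$ permutations and keeping the best solution proves Theorem~\ref{thm:upper}(a).

\subsection{A convex formulation for arbitrary weights}

We treat separately the extreme positions, the rest of the first half and the rest of the second half:
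\[
J_0=\{j\in P:j(p-j)\le4cp\},\quad J_1=\{j\in P\setminus J_0:j\le p/2\},\quad J_2=P\setminus(J_0\cup J_1).
\]
Note that $|J_0|\le16c+1$ and that $j>4c$ for all $j\notin J_0$. Given $\pi$, let $I_h=\{i:\pi(i)>h\}$.

If $J_1=\emptyset$, put $G=0$. Otherwise let $W_1(t)=\sum\{\omega_j:j\in J_1,\ j\le t+2c\}$ for $t=0,\dots,p-2c$, and let $\widehat W_1$ be the least concave majorant of $W_1$. Then $\widehat W_1(0)=0$, and the increments of $\widehat W_1$ are non-negative and non-increasing. Let $G(y)$ be the OWA of $(y_i)_{i\in I_{2c}}$ with these increments as weights. It is a non-negative combination of the functions $T_{g,I_{2c}}$. With $g_j=\lceil(p-j)/2\rceil$, define the convex ordered function
\begin{equation}\label{eq:F}
F_\pi(y)=\sum_{j\in J_0}\omega_j\max_{i\in I_{j-1}}y_i\;+\;G(y)\;+\;\sum_{j\in J_2}\frac{\omega_j}{g_j}\sum_{i\in I_{j-g_j}}y_i .
\end{equation}

\begin{proposition}\label{prop:convex}
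For every $\pi$ we have $\OWA_\omega\le F_\pi$ on $\mathbb{R}^p_+$. If $\pi$ is uniform among the $4c$-compatible permutations, then $\E F_\pi(y^*)\le7D\,\OPT$.
\end{proposition}

\begin{proof}
At least $j-h$ of the $j$ largest components of $y$ have their index in $I_h$. So the term of each $j\in J_0\cup J_2$ is at least $\omega_jy_{(j)}$. Only $2c$ indices lie outside $I_{2c}$, so the integral in \eqref{eq:layer} gives $G(y)\ge\sum_{j\in J_1}\omega_jy_{(j)}$. This proves the first claim.

The function $F_\pi$ is convex and positively homogeneous. By \eqref{eq:chain} and \eqref{eq:layer} it suffices to show $\E F_\pi(\one_{S_k})\le7D\,W(k)$ for each $k$. Compatibility gives
\begin{equation}\label{eq:miss}
h\ge k\ \text{ and }\ k(p-h-1)<4cp\quad\Longrightarrow\quad S_k\cap I_h=\emptyset,
\end{equation}
because the hypothesis implies $\lambda_{4c}(k)\le h$. We bound the three parts of \eqref{eq:F} at $\one_{S_k}$.
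\begin{itemize}
\item For $j\in J_0$ with $j>k$, the term vanishes by \eqref{eq:miss} with $h=j-1$. The first part is thus at most $W(k)$.

\item Suppose $J_1\ne\emptyset$. If $k\le2c$, then $G(\one_{S_k})=0$ by \eqref{eq:miss} with $h=2c$. For $k>2c$ we claim that $W_1(t)\le W(k)+2D\,A(k)\,t$ for all $t$. If $W_1(t)>0$, let $j$ be the largest element of $J_1$ with $j\le t+2c$. Then $W_1(t)\le W(j)$, and $j\le2t$ since $j>4c$. If $j\le k$ the claim is clear. Otherwise $k(p-j)\ge cp$, so $(k,j)$ is $c$-admissible and $W(j)\le D\,A(k)\,j$, which proves the claim. An affine majorant of $W_1$ also majorizes $\widehat W_1$. Hence $G(\one_{S_k})\le(1+2D)W(k)$.

\item Let $j\in J_2$ and $h=j-g_j$. Then $h\ge j/2$, and $p-h\le\min\{3g_j,\,2(p-j)\}$. If $j>\lambda_c(k)$, then $k(p-j)<cp$. This gives $k<j/4\le h$ and $k(p-h)<2cp$, so the term vanishes by \eqref{eq:miss}. For the other $j$, Lemma~\ref{lem:perm} gives $\E|S_k\cap I_h|\le k(p-h)/p\le3g_jk/p$. The third part therefore has expectation at most $(3k/p)W(\lambda_c(k))$, which is at most $3D\,W(k)$ by \eqref{eq:D}.
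\end{itemize}
The total is at most $(2+5D)W(k)\le7D\,W(k)$.
\end{proof}

As before, a uniformly random $\pi$ satisfies $F_\pi(y^*)\le8D\,\OPT$ with probability at least $p^{-O(c)}$. This proves Theorem~\ref{thm:upper}(b).

%=====================================================================
\section{Instances with concentrated or spread costs}\label{sec:gap}

The hard instances use a very simple combinatorial object. In a \emph{selection set} $Q\subseteq\{0,1\}^n$ the elements are partitioned into groups, and a solution chooses one element of each group. A point of $\conv Q$ is a probability distribution on each group.

We start from a formula with $m$ clauses of three literals each. It is \emph{$\gamma$-unsatisfiable} if every assignment violates at least $\gamma m$ clauses. By the PCP theorem \citep{Arora1998}, for some $\gamma>0$ there is a polynomial-time reduction that maps satisfiable formulas to satisfiable ones and unsatisfiable formulas to $\gamma$-unsatisfiable ones. Repeating clauses almost evenly raises their number to any larger value and at most halves $\gamma$. So (H) yields constants $\gamma,\delta\in(0,1)$ for which the following holds.
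\begin{quote}
(H$'$) For all large $m$, no circuit of size $\exp(m^\delta)$ distinguishes satisfiable from $\gamma$-unsatisfiable formulas with $m$ clauses.
\end{quote}

\subsection{Tests that cannot be answered from a short list}\label{sec:tests}

Fix an integer $d\ge1$ and $\zeta\in(0,1)$. Let $b=\lceil(3m)^{1/d}\rceil$, let $\F$ be a prime field of order $q\in[8b,16b]$, and let $\Sigma$ be the set of univariate polynomials over $\F$ of degree less than $b$. Identify the variables of the formula with distinct points of $\{0,\dots,b-1\}^d\subseteq\F^d$. Let $z(\kappa,e)$ be the point of the $e$-th variable of clause $\kappa$. Given a list size $L$, take integers
\[
s\ge2\log_2(2dL^2/\zeta),\qquad R=\big\lceil(8/\gamma)\big(s^d\ln q+\ln(2/\zeta)\big)\big\rceil .
\]
We use the following terms.
\begin{itemize}
\item A \emph{test} consists of field elements $t_{j,i}$, for $j\in[d]$ and $i\in[s]$, and clauses $\kappa_1,\dots,\kappa_R\in[m]$. Repetitions are allowed.

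\item A \emph{seed} is a function $w_0:[s]^d\to\F$. A \emph{reading} of a point $z\in\F^d$ from this seed is a family of polynomials $g_{j,\iota}\in\Sigma$, for $j\in[d]$ and $\iota\in[s]^{d-j}$, such that
\begin{equation}\label{eq:reading}
g_{j,\iota}(t_{j,i})=w_{j-1}(i,\iota)\ \text{ for all } i\in[s],\qquad\text{where } w_j(\iota):=g_{j,\iota}(z_j)\text{ for } j\ge1 .
\end{equation}
The function $w_d$ is a single field element, the \emph{value} of the reading.

\item An \emph{answer} to a test consists of one seed and, for each $(r,e)\in[R]\times[3]$, a reading of $z(\kappa_r,e)$ from that seed. All values must lie in $\{0,1\}$, and for each $r$ at least one of the three values must make its literal of $\kappa_r$ true.

\item A \emph{slot} is a tuple $(r,e,j,\iota)\in[R]\times[3]\times[d]\times[s]^d$. An answer \emph{labels} it with the polynomial $g_{j,(\iota_{j+1},\dots,\iota_d)}$ of reading $(r,e)$. In a given test, the \emph{site} of the slot is
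\[
\big(\kappa_r,\,e,\,j,\,(t_{1,\iota_1},\dots,t_{d,\iota_d})\big)\ \in\ V:=[m]\times[3]\times[d]\times\F^d .
\]
\end{itemize}
The number of sites is $O(m^2)$ and does not depend on $L$. The next lemma shows that $|V|$ polynomials suffice to answer all tests of a satisfiable formula, whereas $L$ polynomials are far from sufficient for a $\gamma$-unsatisfiable one.

\begin{lemma}\label{lem:tests}
Let $\eta=\gamma/(6d\,4^d)$.
\begin{itemize}
\item[(i)] If the formula is satisfiable, one can choose an answer to every test so that the label of a slot depends only on its site.
\item[(ii)] Let the formula be $\gamma$-unsatisfiable, and let $\cL\subseteq\Sigma$ with $|\cL|\le L$. For all but a fraction $\zeta$ of the tests, every answer labels at least a fraction $\eta$ of the slots with polynomials outside $\cL$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By interpolation there is a polynomial $f$ on $\F^d$, of degree less than $b$ in each variable, that extends a satisfying assignment. Use the seed $w_0(\iota)=f(t_{1,\iota_1},\dots,t_{d,\iota_d})$. For the site $(\kappa,e,j,(t_1,\dots,t_d))$ use the label $f(z_1,\dots,z_{j-1},X,t_{j+1},\dots,t_d)$, where $z=z(\kappa,e)$. Then \eqref{eq:reading} holds, and the reading of $z$ has value $f(z)$.

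(ii) Draw a uniformly random test. Two distinct members of $\Sigma$ agree at a random point with probability at most $1/8$. For fixed $j$, they agree at $t_{j,i}$ for at least $s/2$ indices $i$ with probability at most $2^s8^{-s/2}=2^{-s/2}$. So, except with probability $dL^22^{-s/2}\le\zeta/2$, this happens for no $j$ and no two members of $\cL$. Fix elements $t_{j,i}$ with this property.

We decode each seed $w_0$ into an assignment. Given a point $z$, put $\hat w_0=w_0$ and define $\hat w_j:[s]^{d-j}\to\F$ for $j=1,\dots,d$ as follows. At most one $g\in\cL$ satisfies $g(t_{j,i})=\hat w_{j-1}(i,\iota)$ for at least $3s/4$ indices $i$. Put $\hat w_j(\iota)=g(z_j)$ if it exists, and $\hat w_j(\iota)=0$ otherwise. The variable at $z$ is set to true exactly when $\hat w_d=1$.

This gives at most $q^{s^d}$ assignments, and they do not depend on $\kappa_1,\dots,\kappa_R$. By the Chernoff bound, except with probability $q^{s^d}e^{-\gamma R/8}\le\zeta/2$, each of them violates $\kappa_r$ for at least $\gamma R/2$ indices $r$. Fix a test that also has this property, and any answer to it.

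Let $\kappa_r$ be violated by the assignment decoded from the seed of the answer. Then one of the three readings $(r,e)$ has $w_d\ne\hat w_d$. For that reading, let $\eps_j$ be the fraction of $\iota\in[s]^{d-j}$ with $w_j(\iota)\ne\hat w_j(\iota)$, and let $\eta_j$ be the fraction with $g_{j,\iota}\notin\cL$. Suppose that $g_{j,\iota}\in\cL$ and that $w_{j-1}(i,\iota)=\hat w_{j-1}(i,\iota)$ for at least $3s/4$ indices $i$. By \eqref{eq:reading} the decoder then selects $g_{j,\iota}$, so $w_j(\iota)=\hat w_j(\iota)$. Markov's inequality now gives
\[
\eps_j\le\eta_j+4\eps_{j-1}.
\]
Since $\eps_0=0$ and $\eps_d=1$, we get $\sum_j\eta_j\ge4^{-d}$. Thus at least a fraction $4^{-d}/d$ of the slots of this reading have labels outside $\cL$. This applies to at least a fraction $\gamma/6$ of the $3R$ readings.
\end{proof}

\subsection{A selection set with one distribution per tuple of sites}\label{sec:dist}

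Next we raise the fraction $\eta$ to nearly one by looking at tuples of slots. Let $u$ be the least positive integer with $2(1-\eta)^u\le\zeta$, and put $U=V^u$ and $\Gamma=\Sigma^u$. Given the number $p$ of cost functions, we use the tests above with
\[
L=2p^2u|U|,\qquad s=\lceil2\log_2(2dL^2/\zeta)\rceil+2(d+1)u^2 .
\]
Assume that every test has an answer. Let $Q$ be the selection set that has one group for each test, consisting of its answers.

A $u$-tuple of slots is \emph{separated} if its $u$ indices $r$ are distinct and, for each $h\in[d]$, its $u$ indices $\iota_h$ are distinct. As $R\ge s\ge2(d+1)u^2$, at least half of all tuples are separated.

For $x\in\conv Q$, draw a uniform test, an answer to it according to $x$, and independently a uniform separated tuple. Let $v\in U$ and $\mathbf g\in\Gamma$ be the resulting tuples of sites and labels. The sites of a separated tuple involve distinct entries of the test, so $v$ is uniform on $U$. Hence the conditional distribution of $\mathbf g$ given $v$ is
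\[
\mu^x_v(\mathbf g)=|U|\cdot\Pr[(v,\mathbf g)] .
\]
This is a linear function of $x$ with non-negative rational coefficients. We call $\mathbf g$ \emph{heavy} at $v$ if $\mu_v^x(\mathbf g)>1/(2p^2)$. The \emph{heavy mass} of $v$ is the $\mu^x_v$-probability of the tuples that are heavy at $v$.

\begin{lemma}\label{lem:dist}
If the formula is satisfiable, there is $x\in Q$ for which every $\mu^x_v$ is a point mass. If it is $\gamma$-unsatisfiable, then for every $x\in\conv Q$ the average heavy mass over $v\in U$ is at most $2\zeta$.
\end{lemma}

\begin{proof}
The first claim is Lemma~\ref{lem:tests}(i). For the second, let $\cL$ consist of the components of all tuples that are heavy at some $v$. Then $|\cL|\le L$, and the average heavy mass is at most $\Pr[\mathbf g\in\cL^u]$. By Lemma~\ref{lem:tests}(ii) this is at most $\zeta+2(1-\eta)^u\le2\zeta$, where the factor $2$ accounts for conditioning on a separated tuple.
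\end{proof}

\subsection{The cost matrix}

The cost functions are random linear images of the distributions $\mu^x_v$.

\begin{proposition}\label{prop:gap}
For every rational $\eps\in(0,1/8)$ and integer $d\ge1$ there are a constant $K\ge1$ and a randomized algorithm with the following properties. The input is a formula with $m\ge K$ clauses, an integer $p$, and a pair $(k,\ell)$ that is $c$-admissible for some $c\ge(m\ln p)^K$. In time $\exp(m^{1/d}(\ln p)^K)$ the algorithm returns a selection set $Q$, a non-negative rational matrix $C$ with $p$ rows, and a positive integer $\Lambda\le(\ln p)/4$, with $\Lambda=1$ if $\ell\le(1-\eps)p$. With probability at least $9/10$:
\begin{itemize}
\item[(i)] if the formula is satisfiable, then for some $x\in Q$ the vector $y=Cx$ lies in $\{0,1,\dots,\Lambda\}^p$ and has $\sum_iy_i\le k$;
\item[(ii)] if it is $\gamma$-unsatisfiable, then for all $x\in\conv Q$ the vector $y=Cx$ has $y_{(\ell)}\ge(1-6\eps)k/\ell$.
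\end{itemize}
\end{proposition}

\begin{proof}
Implicit constants depend only on $\eps$, $d$ and $\gamma$. Since $p\ge\ell\ge k\ge c\ge m\ge K$, we may assume that all these numbers are large. Put $\beta=(\eps/64)^{1/\eps}$, and build $Q$ as in Section~\ref{sec:dist} with $\zeta=\eps\beta/2$. If some test has no answer, the formula is unsatisfiable, and we return a single element with all costs equal to one, and $\Lambda=1$.

\emph{Parameters.} Let $M=\min\{p,\lceil(1+\eps)\ell\rceil\}$ and $\Delta=M-\ell$. If $M<p$ or $\ell\le(1-\eps)p$, then $\Delta/M\ge\eps/2$. If $M=p$, then $k\Delta/M\ge c$ by admissibility. In all cases
\begin{equation}\label{eq:slack}
\Delta\ge\frac{\eps c}{2}\cdot\frac Mk,\qquad k\le M\le(1+2\eps)\ell .
\end{equation}
Let $\Lambda$ be the least positive integer with $(\eps/32)^\Lambda\le\Delta/(16M)$. Then $\Lambda\le\lceil\log_{256}(16p)\rceil\le(\ln p)/4$, and $\Lambda=1$ if $\ell\le(1-\eps)p$. Put
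\[
\theta=\frac{(1-\eps)k}{\Lambda M},\qquad n_0=\Big\lceil\frac{8\ln|\Gamma|}{\eps^2\theta}\Big\rceil .
\]
We have $|U|\ln|\Gamma|=m^{O(1)}$ and $n_0=O(\ln|\Gamma|\cdot\ln p\cdot M/k)$. By \eqref{eq:slack}, for $K$ large enough,
\begin{equation}\label{eq:few}
|U|\,n_0\le\Delta/2,\qquad |U|\le\Delta/4 .
\end{equation}

\emph{Construction.} For each pair $(i,h)\in[M]\times[\Lambda]$ choose a uniform $v(i,h)\in U$, and bits $\xi_{i,h}(\mathbf g)$ of mean $\theta$ for all $\mathbf g\in\Gamma$. All choices are independent. Define
\[
C^ix=\sum_{h\in[\Lambda]}\sum_{\mathbf g\in\Gamma}\mu^x_{v(i,h)}(\mathbf g)\,\xi_{i,h}(\mathbf g)\quad(i\le M),\qquad C^ix=0\quad(i>M).
\]
Since $m\le p$, we have $s=O(\ln p)$ and $R=(\ln p)^{O(1)}$. There are $q^{ds}m^R$ tests, each has at most $q^{O(bRs^d)}$ candidate answers, and $|\Gamma|=q^{bu}$. Everything can be enumerated within the stated time.

\emph{Satisfiable formulas.} Take $x$ from Lemma~\ref{lem:dist}; it does not depend on the random choices. Each $y_i$ with $i\le M$ is a sum of $\Lambda$ bits, and $\sum_iy_i$ is binomial with mean $(1-\eps)k$. By the Chernoff bound it exceeds $k$ with probability less than $1/10$.

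\emph{Two properties of the random choices.} Each of the following fails with probability less than $1/20$.
\begin{itemize}
\item[(E1)] For every $Z\subseteq U$ with $|Z|\le\beta|U|$, fewer than $\Delta/2$ indices $i$ have $v(i,h)\in Z$ for more than $\eps\Lambda$ values of $h$.
\item[(E2)] For every set $J$ of $n_0$ pairs and every $X\subseteq\Gamma$ with $|X|=p^2$,
\[
\sum_{(i,h)\in J}\sum_{\mathbf g\in X}\xi_{i,h}(\mathbf g)\ge(1-\eps)\theta n_0p^2 .
\]
\end{itemize}
For (E1), fix $Z$. A given $i$ is counted with probability at most $2^\Lambda\beta^{\eps\Lambda}=(\eps/32)^\Lambda$. The count is thus binomial with mean at most $\Delta/16$, and it reaches $\Delta/2$ with probability at most $(e/8)^{\Delta/2}\le2^{-\Delta/2}$. By \eqref{eq:few} there are at most $2^{\Delta/4}$ sets $Z$.

For (E2), the Chernoff and union bounds give a failure probability of at most
\[
(M\Lambda)^{n_0}\,|\Gamma|^{p^2}\exp(-\eps^2\theta n_0p^2/2).
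\]
Each of the first two factors is at most $\exp(\eps^2\theta n_0p^2/8)$. For the first this follows from $\theta p^2\ge p/\ln p$, and for the second from the choice of $n_0$. The product is therefore at most $|\Gamma|^{-2p^2}$.

\emph{Unsatisfiable formulas.} Assume (E1) and (E2), let the formula be $\gamma$-unsatisfiable, and let $x\in\conv Q$. Let $Z$ be the set of $v$ with heavy mass greater than $\eps$. By Lemma~\ref{lem:dist}, $|Z|\le\beta|U|$. For $v\notin Z$ let $\nu_v$ be $\mu^x_v$ conditioned on the tuples that are not heavy at $v$. Then $\mu^x_v\ge(1-\eps)\nu_v$. All probabilities of $\nu_v$ are at most $1/p^2$, so $\nu_v$ is a convex combination of uniform distributions on sets of size $p^2$. By (E2), fewer than $n_0$ pairs $(i,h)$ can then satisfy
\begin{equation}\label{eq:poor}
\sum_{\mathbf g}\nu_v(\mathbf g)\,\xi_{i,h}(\mathbf g)<(1-\eps)\theta .
\end{equation}
Discard the indices $i$ counted in (E1), and those for which \eqref{eq:poor} holds with some $h$ and some $v\notin Z$. By \eqref{eq:few}, at least $M-\Delta=\ell$ indices remain. Each of them has at least $(1-\eps)\Lambda$ values of $h$ that contribute at least $(1-\eps)^2\theta$ to $y_i$. Hence
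\[
y_i\ge(1-\eps)^3\Lambda\theta=(1-\eps)^4\,k/M\ge(1-6\eps)\,k/\ell ,
\]
where the last step uses \eqref{eq:slack}.
\end{proof}

%=====================================================================
\section{The OWAP on shortest paths, spanning trees and perfect matchings}\label{sec:objects}

\subsection{Lower bounds}

Selection sets embed in the basic classes by standard gadgets. For paths, take a chain of vertices with one link per group. Realize the link by one two-edge path for each element of the group, whose first edge carries the costs of the element and whose second edge is free. The same graph serves for spanning trees, since every spanning tree contains a path between the ends of the chain, and every such path extends to a spanning tree by free edges.

For perfect matchings, take two new vertices for each group. Join them by one three-edge path for each element, with the costs on its first edge. The graph is bipartite, and a perfect matching uses the two outer edges of exactly one path of each group. These three constructions preserve the optimal value. For polytopes we use $\conv Q$, to which both parts of Proposition~\ref{prop:gap} apply.

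\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Proposition~\ref{prop:gap} with a rational $\eps'\le\eps/9$ and $d=\lceil3a/\delta\rceil$. Let $m=\lceil(\ln p)^{d(K+1)}\rceil$, and choose $B$ so that $(\ln p)^B\ge(m\ln p)^K$ for large $p$. For large $p$ the instances, together with $\omega$, are built in time $\exp(m^{2/d})$ and have $N\le\exp(m^{2/d})\le e^c$. The given algorithm runs on them in time at most $\exp(m^{2\delta/3})$.

Let $(k,\ell)$ be $c$-admissible. For a $\gamma$-unsatisfiable formula, part (ii) of the proposition gives
\[
\OPT\ge V_2:=(1-6\eps')\,k\,A(\ell).
\]
For a satisfiable formula, take $y$ from part (i) and let $k_t=|\{i:y_i\ge t\}|$. Then $k_1+\dots+k_\Lambda\le k$, and \eqref{eq:layer} gives $\OPT\le W(k_1)+\dots+W(k_\Lambda)$. This is at most $\Lambda W(k)$. If $\omega$ is non-decreasing it is at most $W(k)$, because $W$ is then superadditive. So $\OPT\le V_1$, where $V_1=kA(k)$ in cases (a) and (c), and $V_1=kA(k)(\ln p)/4$ in case (b).

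Suppose that one of the three conclusions fails. Since $1-6\eps'>\max\{1-\eps,1/4\}$, some $c$-admissible pair then has $\rho V_1<V_2$. Comparing the output of the algorithm with $V_2$ distinguishes the two kinds of formulas with probability at least $\frac9{10}\cdot\frac23=\frac35$. We hardwire $\omega$, $k$ and $\ell$ and take the majority of $m^{O(1)}$ independent runs. Some choice of the random bits is then correct on all formulas of the two kinds. This yields a circuit of size $\exp(O(m^{2\delta/3}))$, which contradicts (H$'$) for large $p$.
\end{proof}

\begin{remark}
Suppose that a formulation, with any cutting planes and branching, produces in quasi-polynomial time a bound $\underline V$ with $\underline V\le\OPT\le\rho\,\underline V$. Then $\rho\,\underline V$ is an estimate with ratio $\rho$. So Theorem~\ref{thm:lower} limits the worst-case relaxation gap of every such formulation.
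\end{remark}

\subsection{Upper bounds}

For non-decreasing weights, Theorem~\ref{thm:upper}(a) applies directly. In particular, running the Blossom algorithm on the costs $\sum_i\omega_{\pi(i)}C^i$, for random $\pi$, attains the optimal ratio for perfect matchings. For arbitrary weights it remains to minimize $F_\pi$. We do so by adapting known rounding methods.

\begin{lemma}\label{lem:round}
Let $C^r$, $r\in\mathcal R$, be at least two non-negative cost vectors, let $\beta_r,\tau_r\ge0$, and put $\Phi_\alpha(x)=\sum_r\beta_r(C^rx-\alpha\tau_r)^+$. With probability at least $1/4$ one can find $x\in Q$ with $\Phi_\alpha(x)\le2\min_Q\Phi_1$. For matroid bases, $\alpha=O(\log|\mathcal R|)$ and the time is polynomial. For paths, $\alpha=O(\log n\log|\mathcal R|)$ and the time is $n^{O(\log n)}$ times a polynomial.
\end{lemma}

\begin{proof}
We first define a polytope of vectors $x$ and a family of \emph{blocks} $B$ with values $x_B$. For matroids, $x$ ranges over the base polytope. The blocks are the singletons, with $x_{\{e\}}=x_e$, and the ground set, with value $1$.

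For paths we follow \citet{Li2024}. Assume that the graph is directed and simple, and add a free loop at each vertex. Let $B(v,v',0)$ be a copy of the arc $(v,v')$, if it exists. Let $B(v,v',h)$ be the parallel composition, over all vertices $w$, of the series composition of fresh copies of $B(v,w,h-1)$ and $B(w,v',h-1)$, whenever both exist. Let $H=\lceil\log_2n\rceil$, and let $x$ range over the unit flows in the block of height $H$ between the two given vertices. The value $x_B$ is the flow through $B$. Every path of the original graph is represented, and every path of this block yields a walk, hence a path, of no greater costs.

In both cases we solve the linear program
\[
\min\sum_r\beta_r\sum_e\big(C^r_ex_e-b_{re}\big)\quad\text{s.t.}\quad0\le b_{re}\le C^r_ex_e,\qquad\sum_{e\in B}b_{re}\le\tau_rx_B\quad\text{for all } r,e,B.
\]
Its value is at most $\min_Q\Phi_1$, since for integral $x$ we may take $b_{re}=C^r_ex_e\min\{1,\tau_r/C^rx\}$, or $b_{re}=0$ if $C^rx=0$. We round an optimal $x$ to a random solution $X$ with $\E X_e=x_e$. Put $Y_r=\sum_{e:x_e>0}X_eb_{re}/x_e\le C^rX$. By Markov's inequality, $\sum_r\beta_r(C^rX-Y_r)\le2\min_Q\Phi_1$ with probability at least $1/2$. So it suffices to ensure $\Pr[Y_r>\alpha\tau_r]\le1/(4|\mathcal R|)$ for each $r$ with $\tau_r>0$.

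For matroids we use swap rounding \citep{Chekuri2010}. It returns a base with marginals $x$, and linear functions of that base with coefficients in $[0,1]$ satisfy the usual Chernoff bounds. The variable $Y_r/\tau_r$ is such a function and has mean at most $1$. Hence $\alpha=O(\log|\mathcal R|)$ suffices.

For paths, in each block that is reached we choose one $w$ in proportion to its flow, and continue independently in the two halves. Let $Z_B$ be the contribution of $B$ to $Y_r/\tau_r$. Given that $B$ is reached, its mean $\mu_B$ is at most $1$. Put $t_h=1/(H+1-h)$. We claim that for $B$ of height $h$
\[
\E\big[(1+t_0)^{Z_B}\mid B\text{ is reached}\big]\le1+t_h\mu_B .
\]
For $h=0$ this is Bernoulli's inequality. For $h\ge1$, let $t=t_{h-1}$. Two halves with means $\mu,\mu'\le1$ give
\[
(1+t\mu)(1+t\mu')\le1+t(1+t)(\mu+\mu')\le1+t_h(\mu+\mu'),
\]
and averaging over $w$ proves the claim. At height $H$ the bound is at most $2$. By Markov's inequality, $\alpha=(H+1)\log_2(8|\mathcal R|)$ suffices.
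\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(c)]
Sample $p^{O(c)}$ permutations, and consider one with $F_\pi(y^*)\le8D\,\OPT$. In $G$, round each $g$ up to a power of two, or to $|I_{2c}|$ if that is smaller. This gives a function $F'$ with $F_\pi\le F'\le2F_\pi$. It consists of $O(c+\log p)$ terms $\beta T_{g,I}$ and at most $p$ linear terms, which have $g=|I|$.

For the linear terms take $\tau=0$. For each other term guess a threshold $\tau$, zero or a power of two, between the $g$-th largest value $y_i^*$, $i\in I$, and twice that value. There are $N^{O(c+\log p)}$ guesses. For the right one, every term satisfies $g\tau+\sum_{i\in I}(y^*_i-\tau)^+\le2T_{g,I}(y^*)$.

Apply Lemma~\ref{lem:round}, with $\alpha\ge2$, to one cost vector for each term and each $i\in I$. Thus $|\mathcal R|=O(p^2)$. When it succeeds, \eqref{eq:ksum} gives
\[
\OWA_\omega(Cx)\le F'(Cx)\le\alpha\sum\beta g\tau+\Phi_\alpha(x)\le\alpha\Big(\sum\beta g\tau+\Phi_1(x^*)\Big)\le2\alpha F'(y^*)\le32\alpha D\,\OPT,
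\]
where the sums run over the terms. We repeat each call a constant number of times and return the best solution found.
\end{proof}

The two theorems classify families of weight vectors.

\begin{corollary}\label{cor:dich}
Assume (H). Let $\mathcal W$ be a family of weight vectors with encoding length polynomial in $p$, and write $D^{B}(\omega)=D_{\lceil(\ln p)^B\rceil}(\omega)$.
\begin{itemize}
\item[(a)] The OWAP on paths, or on spanning trees, with weights in $\mathcal W$ has a quasi-polynomial algorithm of ratio $(\ln N)^{O(1)}$ if and only if there is $B$ such that $D^B(\omega)\le(\ln p)^B$ for all $\omega\in\mathcal W$ with large $p$.
\item[(b)] Let the vectors of $\mathcal W$ be non-decreasing, let $\rho:\mathcal W\to[1,\infty)$, and fix a basic class. Ratio $(1+\eps)\rho(\omega)$ is attainable in quasi-polynomial time for every $\eps>0$ if and only if for every $\eps>0$ there is $B$ such that $D^B(\omega)\le(1+\eps)\rho(\omega)$ for all $\omega\in\mathcal W$ with large $p$.
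\end{itemize}
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:upper}. For bounded $p$ we use $c=p$, which gives $D_c=1$. Necessity in (b) is Theorem~\ref{thm:lower}(a). In (a), the ratio is $c^{O(1)}$ on instances with $N\le e^c$, so Theorem~\ref{thm:lower}(b) gives $D_c(\omega)\le c^{O(1)}\ln p$. It remains to enlarge $B$, which does not increase the index.
\end{proof}

\subsection{Weights generated by a quantifier}

Weights are often specified as $\omega_j=\varphi(j/p)-\varphi((j-1)/p)$, where $\varphi$ is non-decreasing on $[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$ \citep{Yager1996}. We assume that $\varphi$ is continuous and that these weights are rational, with encoding length polynomial in $p$. Let $\widehat\varphi$ be the least concave majorant of $\varphi$, and let $\rho(\varphi)=\sup_{0<t\le1}\widehat\varphi(t)/\varphi(t)\in[1,\infty]$. Over polytopes we obtain the exact threshold without any monotonicity of the weights.

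\begin{proposition}\label{prop:quant}
If $\rho(\varphi)$ is finite, it is attained over polytopes by one linear program. If in addition $\varphi$ is convex, it is attained over any $Q$ by minimizing the sum of the costs. Under (H), no quasi-polynomial algorithm has a constant ratio $\rho<\rho(\varphi)$ on any basic class.
\end{proposition}

\begin{proof}
The weights generated by $\widehat\varphi$ are non-increasing. By \eqref{eq:layer}, their OWA lies between $\OWA_\omega$ and $\rho(\varphi)\OWA_\omega$. The same holds for the least concave majorant of $W$, which can be computed from $\omega$. If $\varphi$ is convex, then $\widehat\varphi(t)=t$ and the new weights are equal.

Let $1\le\rho<\rho(\varphi)$. There are $0\le t_1<t<t_2\le1$ with
\[
\varphi(t_1)+\frac{t-t_1}{t_2-t_1}\big(\varphi(t_2)-\varphi(t_1)\big)>\rho\,\varphi(t),
\]
and by continuity we may take $t_2<1$. Put $h=\lfloor t_1p\rfloor$, $k=\lfloor tp\rfloor-h$ and $\ell=\lfloor t_2p\rfloor-h$. For small $\eps$ and large $p$, Proposition~\ref{prop:gap} applies to $(k,\ell)$ with $p-h$ cost functions and $\Lambda=1$. Add $h$ cost functions that equal $1$ on all solutions, by means of a group with one element.

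For a satisfiable formula, $\OPT\le W(h+k)\le\varphi(t)$. For a $\gamma$-unsatisfiable one,
\[
\OPT\ge W(h)+(1-6\eps)\frac k\ell\big(W(h+\ell)-W(h)\big),
\]
which exceeds $\rho\,\varphi(t)$ for small $\eps$ and large $p$. We conclude as in the proof of Theorem~\ref{thm:lower}.
\end{proof}

\begin{example}
The quantifier $\varphi(t)=\frac12+4(t-\frac12)^3$ stresses both the largest and the smallest costs. Its majorant equals $\varphi$ on $[0,\frac14]$ and $(1+3t)/4$ on $[\frac14,1]$. The quotient is largest at $t=1/\sqrt2$. The threshold over polytopes is thus exactly $(3+2\sqrt2)/4\approx1.457$.
\end{example}

Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Weights & Feasible sets & Attained ratio & Lower bound\\
\hline
non-decreasing & all basic classes & $(1+\eps)D$ & $(1-\eps)D$\\
continuous quantifier & polytopes & $\rho(\varphi)$ & $\rho(\varphi)$\\
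\hline
arbitrary & polytopes & $8D$ & $D/\ln p$\\
arbitrary & spanning trees & $O(D\log p)$ & $D/\ln p$\\
arbitrary & paths & $O(D\log n\log p)$ & $D/\ln p$\\
arbitrary & perfect matchings & $8\alpha D$ & $D/\ln p$\\
\hline
\end{tabular}
\caption{Ratios in quasi-polynomial time. Here $D=D_c(\omega)$ with $c$ polylogarithmic in $p$, and $\alpha$ is any ratio available for convex ordered functions over perfect matchings.}\label{tab:summary}
\end{table}

%=====================================================================
\section{Conclusions}\label{sec:concl}

The price of non-convexity in the OWAP can be read off the weight vector. Under (H), the best that quasi-polynomial time allows is to guess a rough ordering of the cost functions and then solve a convex problem. This holds up to a factor $1+\eps$ for non-decreasing weights and, over polytopes, for continuous quantifiers. For arbitrary weights on paths, trees and polytopes it holds up to logarithmic factors.

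Three points are not settled here. The logarithmic factors for arbitrary weights are not determined. For perfect matchings with arbitrary weights, our upper bound is a reduction to the convex case. Finally, the hard instances have quasi-polynomially many elements in terms of $p$, so better ratios may be possible when they are allowed to depend polynomially on $n$.

\end{document}
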